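\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newenvironment{pf}{\noindent\textbf{Proof: }}{\hfill$\square$\bigskip}

\begin{document}

\title{\bf Rate-Optimal Robust Regression in Polynomial Time for Censored Data with a Known Covariate Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression for right censored life-times when a fraction $\eps$ of the $n$ records has been added by an adversary, leverage points included, and the censoring law is unknown and may depend on the covariates. Ghosh and Basu proposed to model the covariates and to weight each record by a power of the covariate density. We replace the scalar power by a matrix chosen from the data. If the $p$ covariates have a known sub-Gaussian distribution, or are $N_p(\gamma,I_p)$ with $\gamma$ unknown, the resulting estimators run in polynomial time and have error of order $\eps+\sqrt{p/n}$, with no logarithmic factor. This holds for the slopes of the accelerated failure time model with any unknown error density, for the Cox model with a coefficient vector of bounded norm, and for exponential regression. The rate is minimax already for normal covariates and exponential life-times. We assume conditionally independent censoring, a non-degenerate design among the uncensored subjects, and that $\eps$ and $p/n$ are below a constant; $\eps$ need not be known. For a known covariate law with only two moments, the error is still $O(\eps)$ with polynomially many records. To our knowledge, even without censoring, a dimension-free $O(\eps)$ error against contaminated covariates was previously attainable in polynomial time only for normal covariates with normal errors. On pure data a suitable threshold makes all the weights equal to one with high probability, and in exponential regression the asymptotic efficiency can be set at any level below $100\%$.
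\end{abstract}

\textbf{Keywords:} Censored Data; Huber Contamination; Leverage Points; Density Power Divergence; Accelerated Failure Time Model; Cox Model; Minimax Rate.

\section{Introduction}\label{SEC:intro}

Survival studies now record many covariates for each subject, and some of the records are wrong. A subject has a life-time $Y>0$, a censoring time $C\in[0,\infty]$ and covariates $X\in\R^p$, and we observe
$$
O=(X,Z,\delta),\qquad Z=\min(Y,C),\qquad \delta=I(Y\le C).
$$
The aim is to estimate the effect of $X$ on $Y$ from $n$ records, of which a fraction $\eps$ may be arbitrary in all three components.

Ghosh and Basu (2014) approached this problem through the density power divergence of Basu et al.~(1998), combined with the product-limit weights of Stute (1993). The unusual feature of their proposal is that it models the distribution of the covariates as well. Each record then receives a weight proportional to a power of the covariate density, which guards against leverage points. The likelihood for the regression parameter makes no use of such a model. This raises a natural question: how much robustness can knowledge of the covariate distribution buy?

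The benchmark is the error $\eps+\sqrt{p/n}$. It is the minimax rate for uncensored linear regression, where Gao (2020) attains it by maximizing regression depth, a task for which no algorithm polynomial in $p$ is known. Methods for censored data have mostly been judged by other criteria. Bounded influence estimators were developed by Bednarski (1993), Sasieni (1993), Heller (2007) and Del\'eamont and Ronchetti (2022), and high breakdown estimators by Salibian-Barrera and Yohai (2008) and Locatelli et al.~(2011). Neither property gives the benchmark. In particular, an M-estimator with a fixed $\psi$-function, such as that of Ghosh and Basu, has first order bias at least of order $\eps\sqrt p$ (Section \ref{SEC:opt}).

Polynomial time methods with dimension-free bias largely descend from the spectral filter of Diakonikolas et al.~(2016). Robust gradient methods apply to general smooth, strongly convex risks and give error $\sqrt\eps$ up to logarithms (Prasad et al., 2020). For uncensored linear regression the known errors include $\eps\log(1/\eps)$ for standard normal covariates (Diakonikolas et al., 2019), $\eps^{1-1/k}$ under $k$ bounded moments (Pensia et al., 2020; Bakshi and Prasad, 2021), and $\eps\sqrt{\log(1/\eps)}$ for isotropic sub-Gaussian covariates (Pensia et al., 2020). These linear regression results also allow the adversary to delete records. The optimal order $\eps$ under Huber contamination was reached by Diakonikolas et al.~(2023), for standard normal covariates and normal errors, with a sample size optimal up to logarithms. When only the responses are contaminated the problem is different; see Diakonikolas et al.~(2026).

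In this paper we show that a known sub-Gaussian covariate law is enough to attain the benchmark in polynomial time, under censoring, in the main regression models of survival analysis. For an adversary who adds records, and for $\eps$ and $(p+t)/n$ below a constant, Theorem \ref{THM:main} gives
$$
\|\hat\theta-\theta^*\|\le \mathrm{const}\cdot\Big(\eps+\sqrt{(p+t)/n}\Big)\qquad\mbox{with probability at least }1-3e^{-t}.
$$
It covers the slopes of the semi-parametric accelerated failure time model, the Cox model with bounded $\|\theta^*\|$, and exponential regression. It also covers the covariate model $N_p(\gamma,I_p)$ with unknown $\gamma$ used by Ghosh and Basu. The censoring has to be conditionally independent and to leave a non-degenerate design. Its law is never estimated, and follow-up may end before the life-times do. For a known covariate law with only two moments, the error remains $O(\eps)$ at a polynomial sample size (Theorem \ref{THM:heavy}). To our knowledge both results are new even when nothing is censored.

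The idea is as follows. In regression one may discard a constant fraction of the good records without causing bias, provided that they are selected through their covariates. If the covariate law is known, one can also compute the weighted second moments that the good records should have under any such selection. The weighted second moment of the \emph{outliers} can then be found by subtraction. We show that a single weight function $\exp(-x^TAx)$ with $\tr A\le1$ makes it bounded, and that every stationary point of a simple density power criterion supplies such a matrix $A$.

Several ingredients are borrowed. Cleaning the covariates first and then minimizing a Lipschitz convex loss is the scheme of Mallows-type estimators (Hampel et al., 1986) and of Pensia et al.~(2020). Spectral outlier removal against a reference sample was used by Goel et al.~(2024) to bound second moments up to a constant factor; here we need their excess to be $O(\eps)$. Cheng et al.~(2020) showed that stationary points of a non-convex criterion suffice for robust mean estimation.

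Section \ref{SEC:prelim} gives the assumptions and Section \ref{SEC:est} the estimators. The main results are proved in Section \ref{SEC:prop} and extended in Section \ref{SEC:ext}. Section \ref{SEC:opt} treats optimality and efficiency, Section \ref{SEC:tuning} discusses the tuning parameters, and Section \ref{SEC:concl} concludes.

\section{Preliminary Concepts and Results}\label{SEC:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle A,B\rangle=\tr(AB)$ for symmetric matrices, and $\|\xi\|_{\psi_k}=\inf\{c>0:\E\exp(|\xi/c|^k)\le2\}$. The sign $\lesssim$ hides an absolute constant. We put $W=(1,X^T)^T$.

\subsection{The Data and the Contamination}

The sample consists of $n_0=(1-\eps)n$ i.i.d.~\emph{clean} records, indexed by $\cI$, and $\eps n$ \emph{outliers}, indexed by $\cO$. The outliers may be chosen after seeing all the clean data. We do not know $\cI$ or $\eps$. Huber's model, in which each record is an outlier with probability $\eps$, reduces to this one by conditioning on $\cO$: by Bernstein's inequality, $|\cO|/n\le2\eps+t/n$ with probability at least $1-e^{-t}$.

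We make the following assumptions on the clean records.
\begin{itemize}
\item[(A1)] $Y$ and $C$ are conditionally independent given $X$.
\item[(A2)] $\E XX^T\preceq I_p$, and $\|v^TX\|_{\psi_2}\le K$ for all unit vectors $v$, where $K\ge1$.
\item[(A3)] There are $a,q\in(0,1]$ such that, for two independent records and every unit vector $v$,
$$
P\big(\delta_1=\delta_2=1,\ |v^T(X_1-X_2)|\ge a\big)\ge q .
$$
\end{itemize}
The first part of (A2) is a standardization. Assumption (A3) says that the covariates of the uncensored subjects do not concentrate near a hyperplane. Some condition of this kind is needed for identification. For $N_p(\gamma,I_p)$ covariates it holds under \emph{every} censoring mechanism with $P(\delta=1)\ge\pi_0>0$, with $a=q=\pi_0^2/2$, because $P(|N(0,2)|<a)\le a$.

Throughout, $t\ge1$ is a confidence parameter and
$$
s=K^4\sqrt{(p+t)/n}.
$$

\subsection{The Covariate Model}\label{SEC:ref}

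Knowledge of the covariates enters through a \emph{reference} $(m,R)$. This is a centre $m\in\R^p$ together with a probability measure $R$, with finite second moments, which stands in for the law of $X-m$. We use two references.
\begin{itemize}
\item[(R1)] The law of $X$ is known and can be simulated. We take $m=0$ and let $R$ be the empirical measure of $n$ simulated draws. A trusted sample of $n$ covariate vectors without responses serves equally well.
\item[(R2)] $X\sim N_p(\gamma,I_p)$ with $\gamma$ unknown. We take $R=N_p(0,I_p)$ and let $m$ be the estimator of $\gamma$ described below.
\end{itemize}
In the analysis of (R2) we translate the covariates so that $\gamma=0$; then (A2) holds with $K=2$. This leaves the vectors $X_i-m$ and all slopes unchanged. An intercept then means the value of the linear predictor at the covariate mean.

\begin{proposition}[Diakonikolas et al., 2020; Depersin and Lecu\'e, 2022]\label{PROP:mean}
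There are absolute constants $c,c'>0$ and a polynomial time algorithm with the following property. It is given $k,x\ge1$ with $k+x\le cn$, and $n$ i.i.d.~points in $\R^p$ with covariance at most $I_p$, of which at most $k$ have been replaced by an adversary. With probability at least $1-e^{-x}$, its output is within $c'\sqrt{(p+k+x)/n}$ of the mean.
\end{proposition}

Lepski's method removes the need to know $k$. For $1\le k\le(cn-t)/2$, let $m_k$ be the output with $x=t+k$, and let $\eta_k$ be its error bound. Take $m=m_k$ for the least $k$ such that $\|m_k-m_j\|\le2\eta_j$ for all $j\ge k$. Suppose that $\eps+t/n$ is below an absolute constant, and put $k_0=\max(1,\eps n)$. With probability at least $1-e^{-t}$, all the bounds with $k\ge k_0$ hold. The selected index is then at most $k_0$, and so
\begin{equation}\label{EQ:centre}
\|m-\gamma\|^2\le 9\eta_{k_0}^2\lesssim \eps+(p+t)/n .
\end{equation}
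This crude error of order $\sqrt\eps$ will be enough.

\section{Estimation with a Matrix Tuning Parameter}\label{SEC:est}

\subsection{The Weights and the General Estimator}

For $N_p(\gamma,I_p)$ covariates, a power of the covariate density is proportional to $\exp\{-(x-\gamma)^TA(x-\gamma)\}$ with $A$ a multiple of $I_p$. We allow instead any matrix in
$$
\cA=\{A\succeq0:\ \tr A\le\alpha\},
$$
where $\alpha\in[1/n,1]$ is fixed; the choice $\alpha=1$ will do. Put $x_i=X_i-m$ and
$$
w_i(A)=e^{-x_i^TAx_i}\,I(\|x_i\|^2\le5n),\qquad M_Q(A)=\int e^{-x^TAx}xx^T\,dQ(x)
$$
for a measure $Q$. The criterion for $A$ compares the mean weight under the covariate model with the mean weight in the data. It and its gradient are
$$
\Phi(A)=\int e^{-x^TAx}dR(x)-\frac1n\sum_{i=1}^nw_i(A),\qquad
D(A)=\frac1n\sum_{i=1}^nw_i(A)x_ix_i^T-M_R(A).
$$
Under (R1), $M_R(A)$ is a finite sum. Under (R2) it equals $\det(I_p+2A)^{-1/2}(I_p+2A)^{-1}$.

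\begin{definition}\label{DEF:weights}
Fix a threshold $\tau\in[n^{-1/2},1]$, start from $A=0$, and repeat the following step. Let $v$ be a unit eigenvector for the largest eigenvalue of $D(A)$. Put $A'=\alpha vv^T$ if this eigenvalue is positive, and $A'=0$ otherwise. If $\langle A'-A,D(A)\rangle\le\alpha\tau$, stop. Otherwise replace $A$ by $A+\nu(A'-A)$, where $\nu=\tau/(25n^2\alpha)$. The final matrix is $\hat A$, and the weights are $w_i=w_i(\hat A)$.
\end{definition}

This is the Frank--Wolfe method, and the next proof is the usual one for non-convex criteria (Lacoste-Julien, 2016).

\begin{lemma}\label{LEM:FW}
The procedure stops after at most $50n^2/\tau^2$ updates. Its output satisfies $\hat A\in\cA$ and
\begin{equation}\label{EQ:stat}
v^TD(\hat A)v\le\tau+\alpha^{-1}\langle\hat A,D(\hat A)\rangle\qquad\mbox{for all unit vectors }v.
\end{equation}
\end{lemma}
\begin{pf}
The iterates stay in $\cA$ because $\nu\le1$. The matrix $A'$ maximizes $\langle\cdot,D(A)\rangle$ over $\cA$, so the stopping rule gives (\ref{EQ:stat}). The first term of $\Phi$ is convex. For the second, $|x_i^T(A'-A)x_i|\le5n\alpha$ whenever $\|x_i\|^2\le5n$, and the second derivative of $e^{-y}$ is at most one for $y\ge0$. Each update therefore raises $\Phi$ by at least $\nu\alpha\tau-\frac12\nu^2(5n\alpha)^2=\tau^2/(50n^2)$. Finally, $\Phi(0)\ge0$ and $\Phi\le1$.
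\end{pf}

The parameter space $\Theta$ is $\R^{p+1}$ if there is an intercept. Otherwise it is $\{0\}\times\R^p$, which we identify with $\R^p$.

\begin{definition}\label{DEF:est}
Given a loss $\ell(\theta;O_1,O_2)$ that is convex in $\theta\in\Theta$, the weighted M-estimator minimizes
$$
H_n(\theta)=\frac1{n^2}\sum_{i\ne j}w_iw_j\,\ell(\theta;O_i,O_j).
$$
\end{definition}

Each model below has a true parameter $\theta^*$ and a scale $\sigma$. Our error bounds hold for every $\hat\theta\in\Theta$ with
\begin{equation}\label{EQ:approx}
H_n(\hat\theta)\le H_n(\theta^*)+\sigma/n,
\end{equation}
so approximate minimization is enough.

\subsection{Application (I): The Accelerated Failure Time Model}

Let $\log Y=X^T\theta^*+\sigma\zeta$, where $\zeta$ is independent of $X$ and has a density $f$. Both $f$ and $\sigma>0$ are unknown, and the intercept is absorbed in $\zeta$. No smoothness, symmetry or moment condition is placed on $f$. With $r_i(\theta)=\log Z_i-X_i^T\theta$, we use the Gehan loss (Fygenson and Ritov, 1994; Jin et al., 2003)
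$$
\ell(\theta;O_1,O_2)=\delta_1\{r_2(\theta)-r_1(\theta)\}_++\delta_2\{r_1(\theta)-r_2(\theta)\}_+ ,
$$
which is taken to be zero if $Z_1Z_2=0$. Minimizing $H_n$ is a linear program. Heller (2007) used a smoothed version with fixed leverage weights.

\subsection{Application (II): The Cox Model}

Let $P(Y>y\mid X)=\exp\{-\Lambda(y)e^{X^T\theta^*}\}$, where the unknown function $\Lambda$ is continuous and non-decreasing, with $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$. We assume $\|\theta^*\|\le B_0$ and put $\sigma=1$. With $\phi(z)=\log(1+e^z)$, we apply the matched pair likelihood of Holt and Prentice (1974) to all pairs:
$$
\ell(\theta;O_1,O_2)=\delta_1I(Z_1<Z_2)\,\phi\big(\theta^T(X_2-X_1)\big)+\delta_2I(Z_2<Z_1)\,\phi\big(\theta^T(X_1-X_2)\big).
$$

\subsection{Application (III): The Exponential Regression Model}

Let $Y$ given $X$ be exponential with mean $e^{W^T\theta^*}$, and put $\sigma=1$. For a constant $b\ge1$, let $\psi_b(y,\delta)=\delta I(y\le b)-\min(y,b)$. This is the martingale residual, stopped when the cumulative hazard reaches $b$. We use
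$$
\ell(\theta;O_1,O_2)=\frac12\sum_{i=1}^2\int_0^{W_i^T\theta}\psi_b(Z_ie^{-z},\delta_i)\,dz .
$$
The loss is convex because $\psi_b$ is non-increasing in $y$. With $b=\infty$ and unit weights, the minimizer of $H_n$ is the maximum likelihood estimator for censored data.

\medskip
In Applications (II) and (III), the ellipsoid method on any known ball containing $\theta^*$ achieves (\ref{EQ:approx}). All three estimators can thus be computed in time polynomial in $n$, $p$ and the bit length of the input. Finite precision is harmless. Solving the eigenvalue problems to accuracy $\tau/4$ changes only the constants in Lemma \ref{LEM:FW}. Rounding the non-zero weights to accuracy $1/n$ changes $H_n(\theta)-H_n(\theta^*)$ by $O(n^{-1/2}\|\theta-\theta^*\|)$, which is absorbed in (\ref{EQ:clean}) below.

\section{Finite Sample Properties}\label{SEC:prop}

We first study the weights, then a general loss, and finally the three applications.

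\subsection{A Uniform Law for Weighted Averages}

The matrix $\hat A$ depends on the data and on the adversary, so our bounds must be uniform over $\cA$. This set has dimension of order $p^2$, but the trace constraint reduces the cost of uniformity to order $p$. For a function $g$ of two records, let $Ug$ be the average of $g(O_i,O_j)$ over ordered pairs of distinct clean records.

\begin{lemma}\label{LEM:unif}
Let $B$ be a $d\times d$ positive semi-definite matrix function of two records. Let $\xi_v$ be real functions of two records, indexed continuously by $v$ in the unit ball of a subspace of $\R^d$, with $\xi_0=0$. Suppose that, for two independent clean records and some $K_1\ge1$,
$$
\sup_{\|u\|=1}\|u^TBu\|_{\psi_1}\le K_1,\qquad \|\xi_v-\xi_{v'}\|_{\psi_1}\le K_2\|v-v'\|.
$$
If $n_0\ge3(d+t)$, then with probability at least $1-e^{-t}$,
$$
\sup_{A\succeq0,\ \tr A\le2}\ \sup_v\ \big|(U-\E)\,e^{-\langle A,B\rangle}\xi_v\big|\lesssim K_1K_2\sqrt{(d+t)/n_0}.
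$$
\end{lemma}
\begin{pf}
Put $N=\lfloor n_0/2\rfloor\ge d+t$. We begin with a single function $\xi$ with $\|\xi\|_{\psi_1}\le1$. Let $(B_i,\xi_i)$, $i\le N$, be independent copies of $(B,\xi)$, and set
$$
S=\sup_A\Big|\frac1N\sum_{i=1}^Ne^{-\langle A,B_i\rangle}\xi_i-\E e^{-\langle A,B\rangle}\xi\Big|.
$$

\emph{The mean of $S$.} Let $T=1+\log(N/d)$ and $\xi'=\xi I(|\xi|\le T)$. By the Cauchy--Schwarz inequality, $\E|\xi-\xi'|\lesssim e^{-T/2}\le\sqrt{d/N}$. We symmetrize with random signs $\omega_i$, replace $\xi_i$ by $\xi_i'$, and write $e^{-y}=1+(e^{-y}-1)$. The constant term contributes $O(N^{-1/2})$. The maps $y\mapsto\xi_i'(e^{-|y/\xi_i'|}-1)$, read as zero if $\xi_i'=0$, are contractions vanishing at zero. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), applied at $y=|\xi_i'|\langle A,B_i\rangle$, and the bound $\tr A\le2$ give
$$
\E S\lesssim\sqrt{d/N}+\E\Big\|\frac1N\sum_{i=1}^N\omega_i|\xi_i'|B_i\Big\|.
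$$
For a unit vector $u$ and an integer $k\ge2$,
$$
\E|\xi'u^TBu|^k\le T^{k-2}(\E\xi^4)^{1/2}\{\E(u^TBu)^{2k}\}^{1/2}\le10\,k!\,T^{k-2}(2K_1)^k .
$$
This is Bernstein's moment condition, with variance factor of order $K_1^2$ and scale $2TK_1$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^d$ points. The maximal inequality under Bernstein's condition (Boucheron et al., 2013, Chapter 2) bounds the expected norm by a multiple of $K_1(\sqrt{d/N}+Td/N)$. Since $T\le2\sqrt{N/d}$, we obtain $\E S\lesssim K_1\sqrt{d/N}$.

\emph{Concentration.} Replacing the $i$-th pair by an independent copy changes $NS$ by at most the sum of the two values of $|\xi_i|$. The $i$-th Doob martingale difference of $NS$ is therefore bounded in absolute value by $|\xi_i|+\E|\xi|$. Hence, for some absolute constant $c_1$,
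$$
\E e^{\lambda NS}\le\exp(\lambda N\,\E S+c_1N\lambda^2),\qquad0\le\lambda\le1/c_1 .
$$
A U-statistic is an average, over permutations, of means of $N$ independent terms (Hoeffding, 1963). By Jensen's inequality, the same right hand side bounds $\E e^{\lambda NS(\xi)}$, where $S(\xi)=\sup_A|(U-\E)e^{-\langle A,B\rangle}\xi|$. So for each $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{EQ:single}
S(\xi)\lesssim K_1\sqrt{d/N}+\sqrt{x/N}+x/N .
\end{equation}

\emph{Chaining.} Take $2^{-k}$-nets $\mathcal N_k$ of the unit ball with $\mathcal N_0=\{0\}$ and $|\mathcal N_k|\le(3\cdot2^k)^d$. For $k\ge1$, apply (\ref{EQ:single}) with $x=t+k+2d\log(3\cdot2^k)$ to the normalized differences $\xi_v-\xi_{v'}$, where $v\in\mathcal N_k$, $v'\in\mathcal N_{k-1}$ and $\|v-v'\|\le3\cdot2^{-k}$. With probability at least $1-e^{-t}$, all of them satisfy
$$
S(\xi_v-\xi_{v'})\lesssim K_1K_2\,k2^{-k}\sqrt{(d+t)/N}.
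$$
The functional $S(\cdot)$ is subadditive, and $\xi_v$ is continuous in $v$ both pointwise and in $L_1$. Summing over $k$ proves the lemma.
\end{pf}

For fixed $m$, let $P_m$ be the law of $X-m$ and let $\hat P_m$ be the empirical measure of $\{X_i-m:i\in\cI\}$. We call a reference \emph{$r$-accurate} if $\|m\|\le1$ and $\|M_R(A)-M_{P_m}(A)\|\le r$ for all $A\in\cA$. When $\|m\|\le1$ and $A\in\cA$, Assumption (A2) gives $M_{P_m}(A)\preceq4I_p$. Moreover, with $J=(-m,\ I_p)$,
\begin{equation}\label{EQ:lift}
(X-m)^TA(X-m)=\langle J^TAJ,WW^T\rangle,\qquad\tr(J^TAJ)\le2,\qquad\|J\|\le\sqrt2 .
\end{equation}

\begin{lemma}\label{LEM:cov}
There is an absolute constant $c_0\ge4$ such that, under (A2) and $\eps+s\le1/c_0$, each of the following has probability at least $1-e^{-t}$.
\begin{itemize}
\item[(i)] $\|M_{\hat P_m}(A)-M_{P_m}(A)\|\le c_0s$ for all $A\in\cA$ and all $\|m\|\le1$.
\item[(ii)] The reference (R1) or (R2), whichever applies, is $c_0(\eps+s)$-accurate.
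\end{itemize}
\end{lemma}
\begin{pf}
We have $\|u^TW\|_{\psi_2}\le3K$ for unit vectors $u$. Apply Lemma \ref{LEM:unif} with $d=p+1$, $B=W_1W_1^T$ and $\xi_v=(v^TW_1)^2$, so that $K_1=9K^2$ and $K_2=18K^2$. In view of (\ref{EQ:lift}) this proves (i). The same argument for the simulated sample proves (ii) for (R1).

For (R2), recall that $\gamma=0$. By (\ref{EQ:centre}), $\|m\|^2\lesssim\eps+s$, and so $\|m\|\le1$ if $c_0$ is large enough. For a unit vector $v$, the function $g(x)=e^{-x^TAx}(v^Tx)^2$ is even. The term of first order in $m$ therefore cancels:
$$
\int g\,d(P_m-R)=\int g(x)\big\{e^{-\|m\|^2/2}\cosh(m^Tx)-1\big\}\,dR(x).
$$
The expression in braces has squared $L_2(R)$ norm $\cosh(\|m\|^2)-1\le\|m\|^4$, and $\int g^2dR\le3$. Hence the reference is $\sqrt3\|m\|^2$-accurate.
\end{pf}

\subsection{The Leverage of the Outliers}

The next proposition is the main step. It says that after weighting, and up to sampling error, the outliers have bounded average squared leverage in every direction.

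\begin{proposition}\label{PROP:lev}
Under the conditions of Lemma \ref{LEM:cov}, suppose that the event in part (i) holds and that the reference is $r$-accurate. Then $\|x_i\|^2\le5n$ for all $i\in\cI$, and
\begin{equation}\label{EQ:lev}
\frac1n\sum_{i\in\cO}w_ix_ix_i^T\preceq\kappa I_p,\qquad\kappa=\frac{5\eps}\alpha+\tau+2(c_0s+r).
\end{equation}
If $\eps=0$ and $\tau\ge c_0s+r$, then all the weights equal one.
\end{proposition}
\begin{pf}
Since $c_0s\le1$, we have $M_{\hat P_m}(0)\preceq5I_p$. This gives $\|x_i\|^2\le5n_0\le5n$ for $i\in\cI$. Denote the left hand side of (\ref{EQ:lev}) by $\Sigma$. Then
\begin{equation}\label{EQ:decomp}
D(\hat A)=\Sigma+(1-\eps)M_{\hat P_m}(\hat A)-M_R(\hat A)=\Sigma-\eps M_{P_m}(\hat A)+\Xi,\qquad\|\Xi\|\le c_0s+r.
\end{equation}
As $ye^{-y}\le1$ for $y\ge0$, we have, wherever the outliers may lie,
$$
\langle\hat A,\Sigma\rangle=\frac1n\sum_{i\in\cO}w_i\,x_i^T\hat Ax_i\le\eps .
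$$
Also $\langle\hat A,M_{P_m}(\hat A)\rangle\ge0$. Thus $\langle\hat A,D(\hat A)\rangle\le\eps+\alpha(c_0s+r)$, and (\ref{EQ:stat}) yields
$$
D(\hat A)\preceq(\tau+\eps/\alpha+c_0s+r)I_p .
$$
Substituting this in (\ref{EQ:decomp}), and using $M_{P_m}(\hat A)\preceq4I_p$ and $\alpha\le1$, gives (\ref{EQ:lev}). If $\eps=0$ and $\tau\ge c_0s+r$, then $\|D(0)\|\le\tau$ and the procedure stops at $A=0$.
\end{pf}

\subsection{General Weighted M-estimators}

For two independent clean records and $h\in\Theta$, define the conditional excess loss
$$
G(h)=\E\big[\ell(\theta^*+h;O_1,O_2)-\ell(\theta^*;O_1,O_2)\mid X_1,C_1,X_2,C_2\big].
$$
We consider losses that satisfy the following conditions for some $L\ge1$, $\sigma>0$ and $\mu\in(0,1]$.
\begin{itemize}
\item[(D1)] For any two records, $\ell$ is convex in $\theta$ and $|\ell(\theta+h)-\ell(\theta)|\le L(|h^TW_1|+|h^TW_2|)$.
\item[(D2)] If $\|h\|\le\mu\sigma$, then $G(h)\ge0$ almost surely and $P\big(G(h)\ge\mu\|h\|^2/\sigma\big)\ge\mu$.
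\end{itemize}

\begin{theorem}\label{THM:general}
Assume (A2), (D1) and (D2), and let the reference be $r$-accurate with probability at least $1-e^{-t}$, for a non-random $r$. There is a constant $\Gamma$, depending only on $L$, $\mu$ and $\alpha$, with the following property. If $\eps+s+\tau+r\le1/\Gamma$, then with probability at least $1-3e^{-t}$ every $\hat\theta$ satisfying (\ref{EQ:approx}) has
$$
\|\hat\theta-\theta^*\|\le\Gamma\sigma\big\{\eps+s+\sqrt{\eps(\tau+r)}\big\}.
$$
\end{theorem}
\begin{pf}
We work on the event where the hypotheses of Proposition \ref{PROP:lev} hold. Fix a non-random radius $0<\Delta\le\mu\sigma$, to be chosen later, and let $\|h\|=\Delta$. We split $H_n(\theta^*+h)-H_n(\theta^*)$ into two parts.

\emph{Pairs containing an outlier.} Let $h_1\in\R^p$ be the slope part of $h$. Since $\|m\|\le1$, we have $|h^TW_i|\le\sqrt2\Delta+|h_1^Tx_i|$. The Cauchy--Schwarz inequality, (\ref{EQ:lev}) and $M_{\hat P_m}(0)\preceq5I_p$ give
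$$
\frac1n\sum_{i\in\cO}w_i|h^TW_i|\le(\sqrt2\,\eps+\sqrt{\eps\kappa})\Delta,\qquad
\frac1n\sum_{i\in\cI}|h^TW_i|\le(\sqrt2+\sqrt5)\Delta .
$$
By (D1) and $w_i\le1$, the contribution of these pairs is at most, in absolute value,
\begin{equation}\label{EQ:bad}
2L\Big\{\frac1n\sum_{i\in\cO}w_i|h^TW_i|+\frac\eps n\sum_{i\in\cI}|h^TW_i|\Big\}\le2L(6\eps+\sqrt{\eps\kappa})\Delta .
\end{equation}

\emph{Clean pairs.} For fixed $A\in\cA$ and $\|m\|\le1$, put $V=\sum_{i=1}^2(X_i-m)^TA(X_i-m)$. Then $\E V\le8\alpha$, so $P(V>16\alpha/\mu)\le\mu/2$. Because $V$ depends only on the covariates, (D2) gives
$$
\E\,e^{-V}\{\ell(\theta^*+h)-\ell(\theta^*)\}=\E\,e^{-V}G(h)\ge8\mu'\Delta^2/\sigma,\qquad\mu'=\frac{\mu^2}{16}e^{-16\alpha/\mu}.
$$
Apply Lemma \ref{LEM:unif} with $B=W_1W_1^T+W_2W_2^T$ and $\xi_v=\{\ell(\theta^*+\Delta v)-\ell(\theta^*)\}/\Delta$. Here $K_1=18K^2$ and, by (D1), $K_2\lesssim LK$. By (\ref{EQ:lift}) the conclusion is uniform in $A$ and $m$, so it applies to the weights actually used. The clean pairs enter $H_n$ with the factor $n_0(n_0-1)/n^2\in[1/8,1]$. Outside a further event of probability $e^{-t}$, their contribution is therefore at least
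\begin{equation}\label{EQ:clean}
\mu'\Delta^2/\sigma-c_2Ls\Delta
\end{equation}
for all $\|h\|=\Delta$, where $c_2\ge1$ is absolute.

\emph{Choice of the radius.} Let $\chi=c_2Ls+2L(6\eps+\sqrt{\eps\kappa})$ and $\Delta=2\sigma\chi/\mu'$. By the formula for $\kappa$ and the inequality $\sqrt{\eps s}\le\eps+s$, this radius is at most the bound in the theorem. It is also at most $\mu\sigma$ when $\Gamma$ is large enough. Since $\chi^2\ge s^2\ge1/n$, (\ref{EQ:bad}) and (\ref{EQ:clean}) give
$$
H_n(\theta^*+h)-H_n(\theta^*)\ge\chi\Delta>\sigma/n\qquad\mbox{for all }\|h\|=\Delta .
$$
By convexity the same holds for $\|h\|>\Delta$. Hence (\ref{EQ:approx}) forces $\|\hat\theta-\theta^*\|<\Delta$.
\end{pf}

\subsection{Properties of the Three Censored Regression Estimators}

\begin{theorem}\label{THM:main}
Consider Application (I), (II) or (III) under (A1)--(A3), with the reference (R1) or (R2). There is a constant $\Gamma$ such that, if $\eps+s+\tau\le1/\Gamma$, then with probability at least $1-3e^{-t}$ every $\hat\theta$ satisfying (\ref{EQ:approx}) has
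$$
\|\hat\theta-\theta^*\|\le\Gamma\sigma\Big\{\eps+K^4\sqrt{\frac{p+t}n}+\sqrt{\eps\tau}\Big\}.
$$
The constant depends only on $a$, $q$, $\alpha$ and, respectively, on $f$, $B_0$ or $b$. The last term may be dropped if $\tau\le2c_0s$, and in particular if $\tau=n^{-1/2}$.
\end{theorem}
\begin{pf}
Condition (D1) holds with $L=1$ in (I) and (II), and with $L=b$ in (III). By Lemma \ref{LEM:cov}(ii) and Theorem \ref{THM:general} with $r=c_0(\eps+s)$, it remains to verify (D2).

Write $P'$ for probability conditional on $(X_1,C_1,X_2,C_2)$, and put $\pi_i=P'(\delta_i=1)$. Write the slope part of $h$ as $h_1=\|h_1\|v$ with $v$ a unit vector. By (A3), $\E\,\pi_1\pi_2I(|v^T(X_1-X_2)|\ge a)\ge q$. Therefore the event
$$
\Omega=\{\pi_1\pi_2\ge q/2,\ |v^T(X_1-X_2)|\ge a\}
$$
has probability at least $q/2$. On $\Omega$, each $\pi_i$ is at least $q/2$.

\emph{Application (I).} By (A1), $\zeta_i$ is independent of $(X_i,C_i)$. Put $\tilde C_i=(\log C_i-X_i^T\theta^*)/\sigma$ and $\tilde\zeta_i=\min(\zeta_i,\tilde C_i)$. If $C_1=0$ or $C_2=0$, then $G(h)=0$. Otherwise $G(h)=\sigma g(h^T(X_2-X_1)/\sigma)$, where $g$ is convex, $g(0)=0$ and
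$$
g'(u)=P'(\delta_2=1,\ \tilde\zeta_2-\tilde\zeta_1<u)-P'(\delta_1=1,\ \tilde\zeta_2-\tilde\zeta_1>u).
$$
Ties have probability zero here because $\zeta$ has a density. At $u=0$ the two probabilities are
$$
P'\big(\zeta_2<\min(\zeta_1,\tilde C_1,\tilde C_2)\big)\quad\mbox{and}\quad P'\big(\zeta_1<\min(\zeta_2,\tilde C_1,\tilde C_2)\big),
$$
which are equal. Thus $g'(0)=0$ and $g\ge0$.

Let $y_0$ be the smallest $q/2$-quantile of $f$. There is a number $b_f>0$, depending only on $f$ and $q$, such that
$$
\int_{-\infty}^{y_0-b_f}f(y)f(y+u)\,dy\ge b_f\qquad\mbox{for }|u|\le b_f .
$$
Indeed, $f_1=\min(f,1)$ lies in $L_2$, translation is continuous in $L_2$, and $\int_{-\infty}^{y_0}f_1^2>0$. On $\Omega$ we have $\tilde C_1,\tilde C_2\ge y_0$. So for $-b_f\le u<u'\le b_f$,
$$
g'(u')-g'(u)\ge2P'(\delta_1=\delta_2=1,\ u<\zeta_2-\zeta_1<u')\ge2b_f(u'-u).
$$
It follows that $g(u)\ge b_f\min(|u|,b_f)^2$ on $\Omega$. Hence (D2) holds with $\mu=\min(q/2,\ a^2b_f)$.

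\emph{Application (II).} Put $z=(X_2-X_1)^T\theta^*$, $u=(X_2-X_1)^Th$ and
$$
\pi_{12}=P'\big(\min(Y_1,Y_2)\le\min(C_1,C_2)\big)\ge\pi_1\pi_2 .
$$
Under $P'$, the variables $\Lambda(Y_i)$ are independent exponentials with rates $e^{X_i^T\theta^*}$. Which of them is smaller is independent of their minimum. Therefore
$$
P'(\delta_2=1,Z_2<Z_1)=\pi_{12}\,\phi'(z),\qquad P'(\delta_1=1,Z_1<Z_2)=\pi_{12}\{1-\phi'(z)\}.
$$
Using $\phi(-y)=\phi(y)-y$ and $\phi''(y)\ge e^{-|y|}/4$, we get
$$
G(h)=\pi_{12}\{\phi(z+u)-\phi(z)-\phi'(z)u\}\ge\tfrac18\,\pi_{12}\,e^{-|z|-1}\min(|u|,1)^2 .
$$
Since $\E z^2\le2B_0^2$, the event $|z|>B_0\sqrt{8/q}$ has probability at most $q/4$. On the rest of $\Omega$ we have $\pi_{12}\ge q/2$ and $|u|\ge a\|h\|$. This proves (D2).

\emph{Application (III).} Put $\tilde C_i=C_ie^{-W_i^T\theta^*}$ and $u_i=h^TW_i$, so that $\pi_i=1-e^{-\tilde C_i}$. A standard exponential variable $\zeta$ satisfies $P(\zeta\le k)=\E\min(\zeta,k)=1-e^{-k}$. Hence $G(h)=\{g_1(u_1)+g_2(u_2)\}/2$, where $g_i(0)=0$ and
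\begin{equation}\label{EQ:gexp}
g_i'(u)=(1-e^{-u})\big\{1-\exp(-\min(\tilde C_i,be^u))\big\}.
\end{equation}
This has the sign of $u$. For $|u|\le1$ its absolute value is at least $(1-e^{-1})(1-e^{-1/e})\pi_i|u|\ge\pi_i|u|/6$. Thus $g_i(u)\ge\pi_i\min(|u|,1)^2/12$.

The event $|v^TX_1|>2/\sqrt q$ has probability at most $q/4$. On the rest of $\Omega$, put $\bar u=\max(|u_1|,|u_2|)$. Then $\|h_1\|\le2\bar u/a$, and the intercept part of $h$ is at most $\bar u+2\|h_1\|/\sqrt q$ in absolute value. So $\bar u\ge a\sqrt q\,\|h\|/7$, which proves (D2).
\end{pf}

\section{Extensions: Heavy Tails and Replaced Records}\label{SEC:ext}

In Theorem \ref{THM:main} the coefficient of $\eps$ does not involve $K$. This allows us to drop the tail condition at the price of a larger sample.

\begin{theorem}\label{THM:heavy}
Consider Application (I), (II) or (III) with the reference (R1) and $\tau=n^{-1/2}$. Assume (A1), (A3) and only $\E XX^T\preceq I_p$. Fix $\rho\ge\sqrt{4p/q}$. Before estimation, replace each record with $\|X\|>\rho$ by $(X,Z,\delta)=(0,0,0)$, and each reference vector of norm above $\rho$ by $0$. Then Theorem \ref{THM:main} holds with $K=2\rho$. In particular, for $\rho=\sqrt{4p/q}$ there is a constant $\Gamma'$, with the same dependence as $\Gamma$, such that
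$$
\|\hat\theta-\theta^*\|\le\Gamma'\sigma\eps
$$
with probability at least $1-3e^{-t}$, whenever $\eps\le1/\Gamma'$ and $n\ge p^4(p+t)/\eps^2$.
\end{theorem}
\begin{pf}
In each model, $Y$ is a function of $X$ and of a noise variable independent of $(X,C)$. Replace $(X,C)$ by $(0,0)$ when $\|X\|>\rho$, and keep the noise. This produces exactly the modified clean records, which therefore follow the same regression model and satisfy (A1). Their covariates satisfy (A2) with $K=2\rho$. Since $P(\|X\|>\rho)\le p/\rho^2\le q/4$, Assumption (A3) holds with $q/2$ in place of $q$. Theorem \ref{THM:main} now applies. In the last case, $s\le256\,\eps/q^2$.
\end{pf}

An adversary who may also delete clean records costs the same estimator at most a factor of order $K\sqrt{\log(e/\eps)}$ in the contamination term.

\begin{proposition}\label{PROP:replace}
Suppose that $n$ clean records are drawn and an adversary replaces $\eps n$ of them. Under the other assumptions of Theorem \ref{THM:main}, its conclusion holds with $\eps$ replaced by $K\eps\sqrt{\log(e/\eps)}$, both in the smallness condition and in the bound.
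\end{proposition}
\begin{pf}
Apply Lemmas \ref{LEM:unif} and \ref{LEM:cov}(i) to the $n$ original records. Lemma \ref{LEM:cov}(ii) remains valid, because Proposition \ref{PROP:mean} allows replacement. For a fixed set $\mathcal D$ of $\eps n$ original records and a unit vector $u$, we have $\E\exp\{\sum_{i\in\mathcal D}(u^TW_i)^2/(9K^2)\}\le2^{\eps n}$. Take a union bound over the at most $(e/\eps)^{\eps n}$ such sets and over a $1/4$-net of the sphere. By (\ref{EQ:lift}), with probability at least $1-e^{-t}$ the deleted set $\mathcal D$ satisfies
$$
\Sigma'=\frac1n\sum_{i\in\mathcal D}w_i(\hat A)x_ix_i^T\preceq\kappa'I_p,\qquad\kappa'\lesssim K^2\Big\{\eps\log\frac e\eps+\frac{p+t}n\Big\}.
$$
Equation (\ref{EQ:decomp}) becomes $D(\hat A)=\Sigma-\Sigma'+\Xi$. Since $\Sigma'\succeq0$, the proof of Proposition \ref{PROP:lev} gives (\ref{EQ:lev}) with $\kappa+\kappa'$ in place of $\kappa$.

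The objective $H_n$ is the sum over all original pairs, minus the original pairs that meet $\mathcal D$, plus the observed pairs that meet $\cO$. The increment of the first sum obeys (\ref{EQ:clean}). Those of the other two obey (\ref{EQ:bad}) with $\kappa+\kappa'$. The proof of Theorem \ref{THM:general} now applies. Using $t+1$ for $t$ in the concentration bounds absorbs the additional exceptional event.
\end{pf}

\section{Optimality and Efficiency}\label{SEC:opt}

Exponential regression is a submodel of all three applications, up to the sign of $\theta^*$ in the Cox model. The following standard argument therefore shows that the rate of Theorem \ref{THM:main} cannot be improved in any of them.

\begin{proposition}\label{PROP:lower}
Consider exponential regression with $X\sim N_p(0,I_p)$, zero intercept, $\|\theta^*\|\le1$, and any fixed and known conditional censoring law satisfying (A1). Let $n\ge p$ and $\eps\le1/2$. There is an absolute $c>0$ such that, in Huber's model, every estimator has error at least $c(\eps+\sqrt{p/n})$ with probability at least $c$, for some $\theta^*$ and some contaminating law.
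\end{proposition}
\begin{pf}
Take two parameters that differ by $h$, with $\|h\|\le1$. Without censoring, the Kullback--Leibler divergence between their laws is $\E(e^{h^TX}-1-h^TX)=e^{\|h\|^2/2}-1\le\|h\|^2$. Censoring cannot increase it. Fano's inequality, or the two-point bound for small $p$, gives the term $\sqrt{p/n}$ on a ball whose radius is a small multiple of $\sqrt{p/n}$ (Tsybakov, 2009, Chapter 2). For $\|h\|=\eps$, Pinsker's inequality bounds the total variation distance by $\eps$. The two laws then have a common $\eps$-contamination (Chen et al., 2018, Section 5), and this gives the term $\eps$.
\end{pf}

A fixed $\psi$-function does not give a dimension-free bias. In the uncensored version of this model the score $\mathsf u$ has $\E\|\mathsf u\|^2=p$. The influence function of a regular Fisher consistent M-estimator satisfies $\E(IF\cdot\mathsf u^T)=I_p$. Taking traces gives $\sup\|IF\|\ge\sqrt p$, which is the classical bound of Hampel et al.~(1986). It applies to the minimum density power divergence estimator for every value of its scalar tuning parameter. The present weights avoid it by adapting to the directions in which the outliers lie.

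They also need not cost anything on pure data.

\begin{theorem}\label{THM:eff}
In the setting of Theorem \ref{THM:main}, let $\eps=0$ and $\tau=2c_0s\le1$.
\begin{itemize}
\item[(i)] With probability at least $1-2e^{-t}$, all the weights equal one. In Application (I) the minimizer of $H_n$ is then the ordinary Gehan estimator.
\item[(ii)] In Application (III), fix the law of a record, and let $n\to\infty$ and $t\to\infty$ with $t=o(n)$. The minimizer $\hat\theta$ of $H_n$ satisfies
$$
\sqrt n(\hat\theta-\theta^*)\mathop{\rightarrow}^{\mathcal D}N(0,\mathcal J_b^{-1}),\qquad\mathcal J_b\succeq(1-e^{-b})\,\mathcal J,
$$
where $\mathcal J=\E(\delta WW^T)$ is the Fisher information of the censored data.
\end{itemize}
\end{theorem}
\begin{pf}
Part (i) follows from Lemma \ref{LEM:cov} and Proposition \ref{PROP:lev}. For (ii) it is therefore enough to study the unweighted convex M-estimator. Put
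$$
\mathcal J_b=\E\big[\{1-e^{-\min(\tilde C_1,b)}\}W_1W_1^T\big].
$$
By (\ref{EQ:gexp}), $g_1'(u)/u\to1-e^{-\min(\tilde C_1,b)}$ as $u\to0$, and $|g_1'(u)|\le2b|u|$. By dominated convergence, the expected loss has Hessian $\mathcal J_b$ at $\theta^*$. This matrix is positive definite by (D2).

For a standard exponential $\zeta$, the variable $I(\zeta\le k)-\min(\zeta,k)$ has mean zero and variance $1-e^{-k}$. So the gradient of the loss of one record also has covariance $\mathcal J_b$ at $\theta^*$, and its subgradients are everywhere bounded by $b\|W\|$. The central limit theorem for convex M-estimators (Niemiro, 1992) gives the limiting covariance $\mathcal J_b^{-1}\mathcal J_b\mathcal J_b^{-1}=\mathcal J_b^{-1}$. Finally, $1-e^{-\min(\tilde C_1,b)}\ge(1-e^{-b})\pi_1$.
\end{pf}

\section{On the Choice of the Tuning Parameters}\label{SEC:tuning}

Ghosh and Basu (2014) left open how to choose their tuning parameter from the data, since it trades efficiency against robustness. For the leverage weights, Definition \ref{DEF:weights} makes this choice automatically. Any fixed trace bound $\alpha$ affects only the constant in Theorem \ref{THM:main}. The threshold $\tau=2c_0s$ gives both the optimal rate and Theorem \ref{THM:eff}. In practice one would take for $\tau$ an upper quantile of the largest eigenvalue of $D(0)$, simulated under the covariate model. In exponential regression, $b=3$ guarantees an asymptotic efficiency of at least $95\%$, whatever the dimension and the censoring law.

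\section{Conclusion}\label{SEC:concl}

A known covariate distribution adds nothing to the likelihood for a regression parameter. Under (A1)--(A3) it nevertheless makes the optimal rate $\eps+\sqrt{p/n}$ against added outliers attainable in polynomial time, with unknown covariate-dependent censoring. The weights use only the covariates, so the same ones serve every loss that satisfies (D1) and (D2).

The result has limits. We have not optimized the constants or the running time, and the admissible $\eps$ is small. The error law and the baseline hazard are not estimated. The covariate model has to be accurate: Theorem \ref{THM:general} charges $\sqrt{\eps r}$ for an error $r$ in it. Some such knowledge appears to be necessary. For normal covariates with unknown covariance, Diakonikolas et al.~(2019) give statistical query evidence that error $o(\sqrt\eps)$ cannot be reached in polynomial time with substantially fewer than $p^2$ records.

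\end{document}
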